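# Global Monotone Descent from Exact Cost Increments for Submodular Control of Semilinear Evolution Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control of semilinear evolution equations on Banach spaces, with finitely many box-constrained channels and data having Lipschitz derivatives. Descent based on the exact cost-increment formula can stop at a local minimizer. We write the formula along an arbitrary increasing chain of controls and construct a monotone method that updates the chain. If the switching function decreases as the control increases (submodularity), the cost after $N$ steps is within $O(1/N)$ of the global minimum, and global optimality is equivalent to a pointwise minimum condition along one chain. If the decrease is uniformly strict, the convergence is geometric, and $O(\varepsilon^{-1/2})$ state–adjoint solves produce an $\varepsilon$-optimal control. No deterministic method based on such solves has a better exponent on this class, even for a scalar state. The results apply to a nonconvex logistic reaction–diffusion problem with nonnegative actuators.

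## I. INTRODUCTION

Exact increment formulas express the difference of two costs with no remainder, and so give descent methods without line search [2]–[4]. Chertovskih, Pogodaev, Staritsyn and Aguiar [1] obtained such a formula for semilinear equations on Banach spaces. For nonconvex problems, the guarantees in this line of work concern the decrease of the cost and the extremality of limit points [1], [2]. Global results for order-preserving systems are available when the cost is convex in the control [5].

The formula of [1] is obtained along one particular path, which replaces the baseline control by a new one in the order of time. We ask whether this path can be treated as an unknown, and whether the formula then finds *global* minimizers. The answer is positive for submodular problems, which include the minimization of an increasing concave functional of a population with logistic growth.

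The link with submodularity is that the integrand of the formula is a continuous form of Edmonds' greedy vector, a subgradient of the Lovász extension [6], [7]. Bach [8] extended this theory to submodular functions of $n$ real variables; his methods have error $O(N^{-1/2})$ after $N$ passes along a chain. Axelrod, Liu and Sidford [9] reach accuracy $\varepsilon$ with $\widetilde O(n\varepsilon^{-6})$ function values. These results use no gradients, but their cost grows with $n$, which is infinite here. Faster first-order rates are known for sums of simple terms [10], [11], a structure that a PDE cost does not have in general.

Our main contribution is a descent method that uses the regularity of the control system to obtain the rate $O(1/N)$, and, under uniformly strict submodularity, a geometric rate and the optimal complexity $\Theta(\varepsilon^{-1/2})$. No dimension enters the bounds. The step is related to the procedure of [14], its analysis follows the relative smoothness argument of [12], [13], and the new chain is built by the chord construction of Chacon and Walsh [15]. Section II states the problem and the order hypotheses. Section III contains the formula, a global minimum principle, the method, its complexity, and an example. All proofs are in the appendix.

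## II. Problem Statement and Order Structure

Let $X$ be a real Banach space, $I=[0,T]$, $\alpha\ge0$, and $U=\prod_{j=1}^m[a_j,b_j]$ with $a_j<b_j$. We study the problem

$$
(\mathbf P)\qquad \mathcal I^*\doteq\inf\Big\{\mathcal I[u]\doteq\ell(x^u_T)+\frac\alpha2\int_I|u(t)|^2\,dt\colon\ u\in\mathcal U\doteq L^\infty(I;U)\Big\},
$$

where $x^u$ is the mild solution, with a given initial state $x_0$, of

$$
\dot x_t=Ax_t+F_t(x_t,u(t)),\qquad F_t(\mathrm x,\mathrm u)\doteq f_t(\mathrm x)+G_t(\mathrm x)\,\mathrm u. \tag{1}
$$

### A. Notation and Standing Assumptions

We regard controls as scalar functions of $\omega=(t,j)\in\Omega\doteq I\times\{1,\dots,m\}$. The integral over $\Omega$ is denoted by $\langle\cdot\rangle$, and the $L^p(\Omega)$ norm by $\|\cdot\|_p$. Controls are ordered almost everywhere, with minimum $\wedge$ and maximum $\vee$. The least and greatest controls are $a$ and $b$. We put

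$$
s(v)\doteq\langle v-a\rangle,\qquad \Lambda\doteq s(b),\qquad \mathcal E[u]\doteq\ell(x_T^u).
$$

The following assumptions hold throughout.

$(\mathbf A)$ The operator $A$ generates a $C_0$ semigroup $(S_t)$. The maps $f_t\colon X\to X$ and $G_t\colon X\to\mathcal L(\mathbb R^m;X)$ are $C^1$, and they and their derivatives are strongly measurable in $t$. Uniformly in $t$, the values $f_t(0)$, $G_t(0)$ are bounded, and $Df_t$, $DG_t$ are bounded and Lipschitz. Finally, $\ell\in C^1(X)$, and $D\ell$ is Lipschitz on bounded sets.

The conditions on the dynamics are those of [1].

### B. Regularity of the Switching Function

Let $\Phi^u_{r,t}$ be the mild flow of (1), and let $p^u_t\doteq\ell\circ\Phi^u_{t,T}$. The *switching function* of $u$ is

$$
\sigma^u(t)\doteq G_t(x^u_t)'Dp^u_t(x^u_t)\in\mathbb R^m, \tag{2}
$$

again viewed as a function on $\Omega$. Let $u\triangleright_t\bar u$ denote the control equal to $u$ before time $t$ and to $\bar u$ afterwards. The formula of [1] then reads

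$$
\mathcal E[u]-\mathcal E[\bar u]=\int_I\sigma^{u\triangleright_t\bar u}(t)\cdot\big(u(t)-\bar u(t)\big)\,dt. \tag{3}
$$

**Lemma 1.** *Under $(\mathbf A)$, the functions $\sigma^u$ are uniformly bounded, and there is $L>0$ such that, for all $u,v\in\mathcal U$,*

$$
\sup_\Omega|\sigma^u-\sigma^v|\le L\|u-v\|_1, \tag{4}
$$

$$
\mathcal E[v]-\mathcal E[u]=\int_0^1\big\langle\sigma^{u+\tau(v-u)}\,(v-u)\big\rangle\,d\tau. \tag{5}
$$

*If $u^n\to u$ weakly$^*$ in $\mathcal U$, then $\mathcal E[u^n]\to\mathcal E[u]$ and $\sigma^{u^n}\to\sigma^u$ in $L^1(\Omega)$.*

In particular, $\mathcal I$ is weakly$^*$ lower semicontinuous, and $(\mathbf P)$ has a minimizer. We fix a constant $L$ satisfying (4).

### C. Submodular Problems

For $\mu\in[-L,L]$, consider the condition

$$
(\mathbf M_\mu)\qquad u\le v\quad\Longrightarrow\quad\sigma^u-\sigma^v\ge\mu\|v-u\|_1\quad\text{a.e. on }\Omega.
$$

By (4), $(\mathbf M_{-L})$ always holds. By (5), $(\mathbf M_0)$ implies

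$$
\mathcal I[u\wedge v]+\mathcal I[u\vee v]\le\mathcal I[u]+\mathcal I[v].
$$

We therefore call the problem *submodular* if $(\mathbf M_0)$ holds, and *uniformly strictly submodular* if $(\mathbf M_\mu)$ holds with $\mu>0$.

Submodularity can be checked on the data by conditions of the kind used for concave cooperative systems [17]. Order $X$ by a closed convex cone $X_+$. For linear maps, write $B\le B'$ if $B\eta\le B'\eta$ for all $\eta\in X_+$. Let $(\mathbf e_j)$ be the standard basis of $\mathbb R^m$.

**Proposition 1.** *Assume $(\mathbf A)$ and $S_t\ge0$ for $t\ge0$. Suppose there is $\lambda\ge0$ such that, for all $t$, $j$, $\mathrm u\in U$ and $\mathrm x\le\mathrm y$,*

$$
-\lambda\,\mathrm{id}_X\le D_{\mathrm x}F_t(\mathrm y,\mathrm u)\le D_{\mathrm x}F_t(\mathrm x,\mathrm u),
$$

$$
0\le G_t(\mathrm y)\mathbf e_j\le G_t(\mathrm x)\mathbf e_j,\qquad 0\le D\ell(\mathrm y)\le D\ell(\mathrm x).
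$$

*Then $(\mathbf M_0)$ holds.*

## III. Increment Formula Along Chains and Global Descent Method

A *chain* is a nondecreasing family $\gamma=(u_\theta)_{\theta\in[0,\Lambda]}\subset\mathcal U$ with $s(u_\theta)=\theta$. Every $L^1$-continuous nondecreasing path from $a$ to $b$ becomes a chain when parametrized by $s$.

Choose representatives for which $\theta\mapsto u_\theta(\omega)$ is nondecreasing from $a(\omega)$ to $b(\omega)$ for every $\omega$: do so for rational $\theta/\Lambda$, and take right limits elsewhere. For $y\in[a(\omega),b(\omega)]$, define

$$
\begin{aligned}
H^\gamma(\omega,y)&\doteq\frac\alpha2y^2+\int_0^\Lambda\sigma^{u_\theta}(\omega)\,d_\theta\big(u_\theta(\omega)\wedge y\big),\\
V^\gamma(\omega,y)&\doteq\int_0^\Lambda\theta\,d_\theta\big(u_\theta(\omega)\wedge y\big)=\int_0^\Lambda\big(y-u_\theta(\omega)\big)_+\,d\theta.
\end{aligned}\tag{6}
$$

By (4), Riemann–Stieltjes sums of mesh $h$ approximate the first integral within $Lh(b-a)$. Hence $H^\gamma$ is measurable in $\omega$ and, up to a null set, independent of the representatives. It is also bounded and Lipschitz in $y$. Set

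$$
Q_\gamma[v]\doteq\mathcal E[a]+\langle H^\gamma(\cdot,v)\rangle,\qquad
\mathcal D_\gamma[v]\doteq\langle V^\gamma(\cdot,v)\rangle-\tfrac12s(v)^2. \tag{7}
$$

Since $\|(v-u_\theta)_+\|_1-\|(u_\theta-v)_+\|_1=s(v)-\theta$, we have

$$
\mathcal D_\gamma[v]=\int_0^\Lambda\min\big\{\|(v-u_\theta)_+\|_1,\ \|(u_\theta-v)_+\|_1\big\}\,d\theta.
$$

The integrand is continuous, is at most $\min\{\theta,\Lambda-\theta\}$, and equals $\frac12\|v-u_\theta\|_1$ at $\theta=s(v)$. Thus $0\le\mathcal D_\gamma\le\Lambda^2/4$, and $\mathcal D_\gamma[v]=0$ exactly when $v\in\gamma$.

**Proposition 2.** *Assume $(\mathbf A)$ and $(\mathbf M_\mu)$. For every chain $\gamma$ and every $v\in\mathcal U$,*

$$
\mu\,\mathcal D_\gamma[v]\le\mathcal I[v]-Q_\gamma[v]\le L\,\mathcal D_\gamma[v]. \tag{8}
$$

*In particular, under $(\mathbf A)$ alone, $\mathcal I[u]-\mathcal I[\bar u]=\langle H^\gamma(\cdot,u)-H^\gamma(\cdot,\bar u)\rangle$ for all $u,\bar u\in\gamma$.*

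If $\bar u\le u$ and $\gamma$ contains the path $t\mapsto u\triangleright_t\bar u$, the last identity is (3). For a submodular problem, (8) shows that the same integrand bounds the cost of *every* control from below. A suitable chain makes this bound tight.

**Theorem 1.** *Assume $(\mathbf A)$ and $(\mathbf M_0)$. A control $\bar u$ is a global minimizer of $(\mathbf P)$ if and only if there is a chain $\gamma\ni\bar u$ such that*

$$
H^\gamma(\omega,\bar u(\omega))=\min_{y\in[a(\omega),b(\omega)]}H^\gamma(\omega,y)\quad\text{for a.e. }\omega\in\Omega. \tag{9}
$$

The certificate is a one-parameter family of trajectories, whatever the dimension of $X$. Sufficiency is close to the calibration argument of [18], although the members of $\gamma$ need not be sub- or supersolutions. Edmonds' certificate [6] is a convex combination of chains. The fact that one continuous chain is enough has a finite-dimensional relative in the theory of weighted Shapley values [19].

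### A. Monotone Update of the Chain

Given $\gamma$, we minimize the majorant $Q_\gamma+L\mathcal D_\gamma$ of $\mathcal I$. Up to a positive factor and an additive constant, it equals

$$
\Psi[v]\doteq\langle\psi(\cdot,v)\rangle-\tfrac12s(v)^2,\qquad \psi\doteq H^\gamma/L+V^\gamma.
$$

Different points $\omega$ interact only through the number $s(v)$. Define

$$
P_0(\omega,\xi)\doteq\max_{y\in[a(\omega),b(\omega)]}\big\{\xi(y-a(\omega))-\psi(\omega,y)\big\},\qquad
C\doteq\max_{\xi\in[0,\Lambda]}\big\{\langle P_0(\cdot,\xi)\rangle-\tfrac12\xi^2\big\}. \tag{10}
$$

Let $\xi^*$ be the least maximizer in the second problem, and let $v^+(\omega)$ be the least maximizer in the first for $\xi=\xi^*$. This is the new control.

To obtain the new chain, we raise $P_0$ until its integral becomes the parabola $C+\xi^2/2$ on $[0,\Lambda]$. Let $P(\omega,\xi)$ be convex in $\xi\in\mathbb R$, and let $l$ be affine. The *chord operation* with $l$ replaces every $P(\omega,\cdot)$ by its chord on the interval

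$$
\{\xi\colon\langle P(\cdot,\xi)\rangle<l(\xi)\}.
$$

Starting from $P_0$, apply it successively with the tangents to the parabola at a dense sequence of points of $(0,\Lambda)$. Denote the limit by $P$, and define $\gamma^+$ through right derivatives:

$$
u^+_\theta\doteq a+\partial^+_\xi P(\cdot,\theta)\quad(0\le\theta<\Lambda),\qquad u^+_\Lambda\doteq b.
$$

**Lemma 2.** *Let $\psi$ be bounded, measurable in $\omega$ and continuous in $y$. Then $\gamma^+$ is a chain, and*

$$
\Psi[v^+]+\mathcal D_{\gamma^+}[v]\le\Psi[v]\qquad\forall\,v\in\mathcal U. \tag{11}
$$

Start from any chain $\gamma^0$, for instance the two segments joining a baseline control to $a$ and $b$. Let $(v^{k+1},\gamma^{k+1})$ be the result of this step applied to $\gamma^k$.

**Theorem 2.** *Assume $(\mathbf A)$. Then $\mathcal I[v^{k+1}]\le\min_{\gamma^k}\mathcal I$ and $v^{k+1}\in\gamma^{k+1}$, so the costs are nonincreasing. For every $N\ge1$,*

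$$
\mathcal I[v^N]\le\min_{v\in\mathcal U}\frac1N\sum_{k=0}^{N-1}Q_{\gamma^k}[v]+\frac{L\Lambda^2}{4N}. \tag{12}
$$

*If $(\mathbf M_\mu)$ holds with $\mu\ge0$, then*

$$
\mathcal I[v^N]-\mathcal I^*\le\frac{L\Lambda^2}4\min\Big\{\frac1N,\ \Big(1-\frac\mu L\Big)^N\Big\}. \tag{13}
$$

The minimum in (12) is computed pointwise in $\omega$. Under $(\mathbf M_0)$ it is a lower bound for $\mathcal I^*$, so it provides a stopping test.

### B. Implementation via Finite Chains

A *simulation* is one evaluation of $(\mathcal E[u],\sigma^u)$, that is, one solve of the state equation and one of its adjoint. We count simulations only. The other operations are pointwise in $\omega$, integrals over $\Omega$, or searches in one real variable.

A *$K$-chain* is a tuple $\mathbf u=(a=u_0\le\dots\le u_K=b)$ with $s(u_i)=ih$, where $h\doteq\Lambda/K$. For $1\le i\le K$, put

$$
\xi_i\doteq(i-\tfrac12)h,\qquad\Delta_i\doteq u_i-u_{i-1},\qquad\delta_i(y)\doteq u_i\wedge y-u_{i-1}\wedge y.
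$$

On each layer we use the trapezoidal rule, corrected by a constant so that the increment over the layer is exact:

$$
\tilde g_i\doteq\frac{\sigma^{u_{i-1}}+\sigma^{u_i}}2,\qquad
g_i\doteq\tilde g_i+\frac{\mathcal E[u_i]-\mathcal E[u_{i-1}]-\langle\tilde g_i\Delta_i\rangle}h. \tag{14}
$$

Set

$$
H^{\mathbf u}\doteq\frac\alpha2y^2+\sum_{i=1}^Kg_i\,\delta_i(y),\qquad V^{\mathbf u}\doteq\sum_{i=1}^K\xi_i\,\delta_i(y),
$$

and define $Q_{\mathbf u}$ and $\mathcal D_{\mathbf u}$ as in (7).

> **Algorithm 1: Chain descent**
>
> Given integers $2\le K_0\le\dots\le K_N$ and a $K_0$-chain $\mathbf u^0$, repeat for $k=0,\dots,N-1$:
>
> 1. Simulate the nodes of $\mathbf u^k$ and set $\psi=H^{\mathbf u^k}/(2L)+V^{\mathbf u^k}$.
> 2. Compute $P_0$, $C$ and $v^{k+1}=v^+$ from (10). Simulate $v^{k+1}$.
> 3. Take $h$ and $\xi_i$ corresponding to $K=K_{k+1}$. Apply to $P_0$ the chord operations with the $K-1$ secant lines of $C+\xi^2/2$ through $\xi_i,\xi_{i+1}$. Call the result $P$.
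> 4. Define $\mathbf u^{k+1}$ by $u^{k+1}_i=a+\big(P(\cdot,\xi_{i+1})-P(\cdot,\xi_i)\big)/h$ for $0<i<K$.
>
> Return the control $\hat v$ of least cost among $v^1,\dots,v^N$.

In the *randomized variant*, each step draws an independent uniform $\tau\in[0,1]$ and uses $\tilde g_i=\sigma^{u_{i-1}+\tau\Delta_i}$ in (14).

**Theorem 3.** *Assume $(\mathbf A)$ and $(\mathbf M_\mu)$, and let $R\doteq L\Lambda^2/\varepsilon\ge3$. With the parameters $N$, $K_k$ specified in the proof, the following holds for every initial $K_0$-chain.*

1. *If $\mu>0$, then $\mathcal I[\hat v]\le\mathcal I^*+\varepsilon$ after at most $50\,(L/\mu)^{3/2}R^{1/2}$ simulations.*
2. *If $\mu\le0$, then $\mathcal I[\hat v]\le\mathcal I^*+\varepsilon+|\mu|\Lambda^2/4$ after at most $2R^2$ simulations.*
3. *If $\mu=0$, the randomized variant gives $\mathbb E\,\mathcal I[\hat v]\le\mathcal I^*+\varepsilon$ after $O(R^{3/2})$ simulations.*

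The exponent in item 1 and the order of the extra term in item 2 cannot be improved. This follows from resisting-oracle arguments in the manner of [20].

**Proposition 3.** *Let $X=\mathbb R$, $T=m=1$ and $U=[0,1]$, so that $\Lambda=1$. Consider a deterministic method that knows $\alpha,L,\mu$, accesses the other data through at most $n$ simulations, and returns a control. There is a problem satisfying $(\mathbf A)$, (4) and $(\mathbf M_\mu)$ on which its error is at least*

$$
\frac{L-\mu}{32(n+2)^2}\quad\text{if }0\le\mu<L,\qquad\qquad\frac{|\mu|}{32}\quad\text{if }\mu<0.
$$

For fixed $0<\mu<L$, global optimization over the whole infinite-dimensional class thus has complexity $\Theta(\varepsilon^{-1/2})$, the same as for a function of one variable with Lipschitz derivative. For $\mu<0$, no finite number of simulations guarantees a small error.

### C. Illustration: Reaction–Diffusion Control

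Take the logistic equation used in [1], now with nonnegative actuators. On the torus $\mathbb T^1\simeq[0,2\pi)$, let

$$
\partial_t\rho=\nu\,\partial_{zz}\rho+\beta\rho(1-\rho)+\sum_{j=1}^m\big(1+u_j(t)\big)\chi_j(z),\qquad\rho_0=0.
$$

Here $\nu,\beta>0$ and $U=[-1,0]^m$, and each $\chi_j\ge0$ is continuous with integral one. The controls restrict the inflow of an invasive species. We take $X=C(\mathbb T^1)$, $0<\alpha<1$, and the saturating damage $\ell(\rho)=1-\exp(-\int\rho)$.

Choose $\bar\rho\ge1$ with $\beta\bar\rho(\bar\rho-1)\ge\max\sum_j\chi_j$. By comparison, $0\le\rho\le\bar\rho$. We may therefore continue the reaction term by its tangents outside $[0,\bar\rho]$ without changing any trajectory. Then $(\mathbf A)$ and the hypotheses of Proposition 1 hold with $\lambda=\beta(2\bar\rho-1)$.

Let $J^u$ be the linearized flow. By (15) and (17) below,

$$
\sigma^u(t,j)=(1-\mathcal E[u])\int J^u_{t,T}\chi_j,\qquad\int J^u_{t,T}\chi_j\ge e^{-\lambda T}.
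$$

In particular, $\sigma^u\ge e^{-2\pi\bar\rho-\lambda T}$. For $u\le v$ we have $J^v\le J^u$, and (5) gives

$$
\sigma^u-\sigma^v\ge e^{-\lambda T}\big(\mathcal E[v]-\mathcal E[u]\big)\ge e^{-2\pi\bar\rho-2\lambda T}\|v-u\|_1.
$$

So the problem is uniformly strictly submodular, although this value of $\mu$ decays exponentially in $T$.

For the full restriction $a\equiv-1$, we have $\rho\equiv0$ and $\sigma^a=e^{\beta(T-t)}\ge1$. Hence

$$
\mathcal I[v]-\mathcal I[a]\ge(1-\alpha)\|v-a\|_1-\tfrac L2\|v-a\|_1^2,
$$

and $a$ is a strict local minimizer. With baseline $a$, the feedback of [1] equals $a$ near $\rho=0$, so that descent does not move. Yet $\mathcal I[a]=\alpha mT/2$, whereas $\mathcal I[b]<1$. For large $T$, this local minimizer is arbitrarily far from optimal in cost. By Theorem 2, the costs produced by chain descent converge geometrically to $\mathcal I^*$ from every initial chain.

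## IV. CONCLUSION

For submodular problems with box constraints, varying the path in the exact increment formula gives a necessary and sufficient minimum principle and a monotone method that converges to the global minimum. In the uniformly strict case, its number of simulations has the optimal order in $\varepsilon$. For $\mu=0$, we have only placed the optimal deterministic exponent between $1/2$ and $2$. Unlike the method of [1], the step needs a bound $L$. Proposition 1 does not cover the sign-changing actuators and tracking cost of the numerical example in [1].

## Appendix: Proofs of Main Results

### A. Proof of Lemma 1

Below, $c$ denotes constants independent of the controls. The trajectories are uniformly bounded by Gronwall's inequality. Put $B^u_t\doteq D_{\mathrm x}F_t(x^u_t,u(t))$, and let $J^u_{r,t}\eta$ be the mild solution of $\dot z=Az+B^u_tz$, $z_r=\eta$. By [1, Lemma 1], $J^u_{r,t}$ is strongly continuous in $(r,t)$ and is the Fréchet derivative of $\Phi^u_{r,t}$ at $x^u_r$. Thus

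$$
\sigma^u(t,j)=D\ell(x^u_T)\,J^u_{t,T}\,G_t(x^u_t)\mathbf e_j. \tag{15}
$$

Gronwall's inequality gives $\sup_t\|x^u_t-x^v_t\|\le c\|u-v\|_1$. Consequently $\int_I\|B^u_t-B^v_t\|\,dt\le c\|u-v\|_1$, and a second application gives $\|J^u_{r,t}-J^v_{r,t}\|\le c\|u-v\|_1$. The three factors in (15) are therefore bounded and Lipschitz in $u$, which proves (4).

The difference $z=x^v-x^u$ is a mild solution of

$$
\dot z=Az+B^u_tz+G_t(x^u_t)(v-u)+\varrho_t,\qquad \|\varrho_t\|\le c\|z_t\|\big(\|z_t\|+|v(t)-u(t)|\big).
$$

By Duhamel's formula,

$$
x^v_t-x^u_t=\int_0^tJ^u_{r,t}G_r(x^u_r)\big(v(r)-u(r)\big)\,dr+O(\|v-u\|_1^2). \tag{16}
$$

Hence $\sigma^u$ is the derivative of $\mathcal E$ at $u$, and (5) follows.

Let $u^n\to u$ weakly$^*$. As in [16], the uniformly bounded functions

$$
\zeta^n_t\doteq\int_0^tS_{t-r}G_r(x^u_r)\big(u^n(r)-u(r)\big)\,dr
$$

tend to zero for each $t$. To see this, approximate the Bochner integrable maps $r\mapsto S_{t-r}G_r(x^u_r)\mathbf e_j$ by simple functions. Gronwall's inequality then gives

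$$
\|x^{u^n}_T-x^u_T\|\le\|\zeta^n_T\|+c\int_I\|\zeta^n_t\|\,dt\to0.
$$

Thus $\mathcal E[u^n]\to\mathcal E[u]$.

Everything proved so far also holds on a larger box. Put $w^n=\operatorname{sign}(\sigma^{u^n}-\sigma^u)$. For $0<\tau<1$,

$$
\tau\|\sigma^{u^n}-\sigma^u\|_1\le\big(\mathcal E[u^n+\tau w^n]-\mathcal E[u+\tau w^n]\big)-\big(\mathcal E[u^n]-\mathcal E[u]\big)+c\tau^2.
$$

Every subsequence has a further one along which $w^n$ converges weakly$^*$, and there both brackets tend to zero. Hence $\limsup\|\sigma^{u^n}-\sigma^u\|_1\le c\tau$. Let $\tau\downarrow0$. ∎

### B. Proof of Proposition 1

Write the equation for $J^u$ with the semigroup $e^{-\lambda t}S_t$ and the coefficient $B^u_t+\lambda\,\mathrm{id}_X\ge0$. Every term of its Picard series is positive and nondecreasing in this coefficient. Therefore

$$
J^u_{r,t}\ge e^{-\lambda(t-r)}S_{t-r}\ge0,\qquad B^v\le B^u\ \Longrightarrow\ J^v\le J^u. \tag{17}
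$$

Let $u\le v$. By (16) and (17), the derivative of $\tau\mapsto x_t^{u+\tau(v-u)}$ lies in $X_+$, so $x^u_t\le x^v_t$. Since $G_t(\cdot)\mathbf e_j$ reverses order, its derivative is nonpositive. Thus

$$
B^v_t\le D_{\mathrm x}F_t(x^u_t,v(t))\le B^u_t,
$$

and $J^v\le J^u$. All three factors in (15) are positive and nonincreasing in the control, whence $\sigma^v\le\sigma^u$. ∎

### C. Proof of Proposition 2

Consider first a $K$-chain $\mathbf u$. Write $\delta_i=\delta_i(v)\in[0,\Delta_i]$ and $s_i\doteq\langle\delta_i\rangle\in[0,h]$. Then $\sum_is_i=s(v)$, and

$$
\mathcal D_{\mathbf u}[v]=\sum_i\xi_is_i-\frac12\Big(\sum_is_i\Big)^2=\sum_{k<i}(h-s_k)s_i+\frac12\sum_i(h-s_i)s_i. \tag{18}
$$

In particular, $0\le\mathcal D_{\mathbf u}[v]\le(\Lambda-s(v))s(v)\le\Lambda^2/4$.

Telescoping over the controls $u_i\wedge v$ and using (5), we get

$$
\mathcal E[v]-\mathcal E[a]=\sum_i\int_0^1\big\langle\sigma^{(u_{i-1}\wedge v)+\tau\delta_i}\,\delta_i\big\rangle\,d\tau.
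$$

The control $(u_{i-1}\wedge v)+\tau\delta_i$ lies below $u_{i-1}+\tau\Delta_i$, at the $L^1$ distance $\sum_{k<i}(h-s_k)+\tau(h-s_i)$. Apply $(\mathbf M_\mu)$ and (4) to this pair, multiply by $\delta_i\ge0$, integrate, and sum over $i$. With $\bar g_i\doteq\int_0^1\sigma^{u_{i-1}+\tau\Delta_i}\,d\tau$, identity (18) yields

$$
\mu\,\mathcal D_{\mathbf u}[v]\le\mathcal E[v]-\mathcal E[a]-\sum_i\langle\bar g_i\delta_i\rangle\le L\,\mathcal D_{\mathbf u}[v]. \tag{19}
$$

Given a chain $\gamma$, take its members at $\theta=ih$ as nodes. Since $|\bar g_i-\sigma^{u_i}|\le Lh$, the sums converge to the integrals (6) as $K\to\infty$. This gives (8). ∎

### D. Proof of Theorem 1

If (9) holds, then $\mathcal I[v]\ge Q_\gamma[v]\ge Q_\gamma[\bar u]=\mathcal I[\bar u]$ for all $v$. Conversely, let $\bar u$ be optimal.

*An auxiliary action.* For $0<\epsilon<1$, minimize

$$
\mathcal A_\epsilon(w)\doteq\int_{-1}^1\Big(\frac\epsilon2\|\dot w_r\|_2^2+\mathcal I[w_r]-\mathcal I^*\Big)\,dr
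$$

over nondecreasing paths $w\in H^1(-1,1;L^2(\Omega))$ with $w_{-1}=a$, $w_0=\bar u$ and $w_1=b$. Weak convergence in $H^1$ preserves these constraints and implies weak$^*$ convergence of each $w_r$. By Lemma 1 and Fatou's lemma, a minimizer $w$ exists. Comparison with the path that equals $\bar u$ for $|r|\le1-\sqrt\epsilon$ and is affine on the two remaining intervals gives $\mathcal A_\epsilon(w)=O(\sqrt\epsilon)$.

For a.e. $\omega$, the map $r\mapsto w_r(\omega)$ is a nondecreasing $H^1$ function. Let $\gamma_\epsilon$ be the chain traced by $w$, and write $H=H^{\gamma_\epsilon}$. Comparing Riemann–Stieltjes sums, we find

$$
H(\omega,w_r(\omega))=\frac\alpha2w_r(\omega)^2+\int_{-1}^r\sigma^{w_{r'}}(\omega)\,\dot w_{r'}(\omega)\,dr'. \tag{20}
$$

*A conservation law for each $\omega$.* Fix a measurable set $Z\subset\Omega$ and $\zeta\in C^1[-1,1]$ vanishing at $-1,0,1$. For small $|\tau|$, the path

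$$
w^\tau_r(\omega)\doteq w_{r+\tau\zeta(r)\mathbf 1_Z(\omega)}(\omega)
$$

is admissible, and $(w^\tau-w)/\tau\to\mathbf 1_Z\zeta\dot w$ in $L^2$. Differentiate the action at $\tau=0$, after changing the variable $r$ in the kinetic term. This gives

$$
\int_Z\int_{-1}^1\Big(\frac\epsilon2\dot w_r^2\,\zeta'+(\sigma^{w_r}+\alpha w_r)\,\dot w_r\,\zeta\Big)\,dr\,d\omega=0.
$$

Here $Z$ is arbitrary, and a countable dense family of $\zeta$ suffices. By (20) and the du Bois-Reymond lemma, there are integrable functions $c_\pm$ such that

$$
H(\omega,w_r(\omega))-\frac\epsilon2\dot w_r(\omega)^2=c_\pm(\omega)\qquad\text{for a.e. }(r,\omega)\text{ with }\pm r>0. \tag{21}
$$

By continuity, $H(\omega,y)\ge c_-(\omega)$ for $y\le\bar u(\omega)$, and $H(\omega,y)\ge c_+(\omega)$ for $y\ge\bar u(\omega)$. Hence, for every $v\in\mathcal U$,

$$
H(\cdot,\bar u)-H(\cdot,v)\le\big(H(\cdot,\bar u)-c_-\big)+\big(H(\cdot,\bar u)-c_+\big),
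$$

because both brackets are nonnegative. Integrating (21) over $\Omega$ and using Proposition 2, we obtain, for a.e. $r$ with $\pm r>0$,

$$
\langle H(\cdot,\bar u)-c_\pm\rangle=\mathcal I^*-\mathcal I[w_r]+\frac\epsilon2\|\dot w_r\|_2^2\le\frac\epsilon2\|\dot w_r\|_2^2.
$$

Integration in $r$ now gives

$$
Q_{\gamma_\epsilon}[v]\ge\mathcal I^*-\mathcal A_\epsilon(w)\qquad\forall\,v\in\mathcal U. \tag{22}
$$

*Passage to the limit.* Chains are uniformly bounded and 1-Lipschitz into $L^1$. By a diagonal argument, along some sequence $\epsilon\to0$ the chains $\gamma_\epsilon$ converge weakly$^*$, for each $\theta$, to a chain $\gamma\ni\bar u$.

Fix $v$ and $K$. For any chain with nodes $u_i$ at $\theta=ih$, summation by parts shows that its value $Q[v]$ is within $L\Lambda h$ of

$$
\mathcal E[a]+\frac\alpha2\|v\|_2^2+\langle\sigma^b(v-a)\rangle+\sum_{i=1}^{K-1}\big\langle(\sigma^{u_i}-\sigma^{u_{i+1}})\big((u_i\wedge v)-a\big)\big\rangle.
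$$

The weights $\sigma^{u_i}-\sigma^{u_{i+1}}$ are nonnegative by $(\mathbf M_0)$, and they converge in $L^1$ along our sequence by Lemma 1. For a bounded weight $g\ge0$, the functional $u\mapsto\langle g\,(u\wedge v)\rangle$ is concave and continuous on $L^2$, hence weakly upper semicontinuous. Thus (22) implies $Q_\gamma[v]\ge\mathcal I^*-2L\Lambda h$.

Letting $K\to\infty$, we get $Q_\gamma[v]\ge\mathcal I^*=Q_\gamma[\bar u]$ for all $v$. Taking for $v$ a measurable pointwise minimizer of $H^\gamma$ proves (9). ∎

### E. Proof of Lemma 2

Since $-s^2/2=\min_{\xi\in[0,\Lambda]}(\xi^2/2-\xi s)$ for $s\in[0,\Lambda]$, interchanging the two minimizations gives

$$
\min_{\mathcal U}\Psi=\Psi[v^+]=-C. \tag{23}
$$

Consider the class of functions $P\ge P_0$ that are integrable in $\omega$ and convex in $\xi$, with slopes in $[0,b-a]$. It contains $P_0$. Its members satisfy $\langle P(\cdot,\xi)\rangle\ge\Lambda\xi_+-\mathrm{const}$. If $l$ has slope in $(0,\Lambda)$, the set $\{\langle P\rangle<l\}$ is therefore a bounded open interval, possibly empty.

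The chord operation increases $P$ and preserves the class. On this interval, the new integral is affine and agrees with $l$ at both endpoints. So the new integral is $\max\{\langle P\rangle,l\}$ on all of $\mathbb R$.

By (10), $\langle P_0(\cdot,\xi)\rangle\le C+\xi^2/2$ on $[0,\Lambda]$. Monotone convergence shows that the limit $P$ is a.e. finite, belongs to the class, and satisfies

$$
\langle P(\cdot,\xi)\rangle=C+\tfrac12\xi^2,\qquad0\le\xi\le\Lambda.
$$

Differentiation gives $s(u^+_\theta)=\theta$, and convexity gives monotonicity in $\theta$. Thus $\gamma^+$ is a chain.

Since $y-u^+_\theta(\omega)$ is nonincreasing in $\theta$ and $P\ge P_0$,

$$
\begin{aligned}
V^{\gamma^+}(\omega,y)&=\max_{\xi\in[0,\Lambda]}\int_0^\xi\big(y-u^+_\theta(\omega)\big)\,d\theta\\
&=P(\omega,0)+\max_{\xi\in[0,\Lambda]}\big\{\xi(y-a)-P(\omega,\xi)\big\}\le P(\omega,0)+\psi(\omega,y).
\end{aligned}
$$

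Put $y=v(\omega)$, integrate, and subtract $s(v)^2/2$. We obtain $\mathcal D_{\gamma^+}[v]\le C+\Psi[v]$, which is (11) by (23). ∎

### F. Proof of Theorem 2

Taking $v=v^+$ in (11) gives $\mathcal D_{\gamma^+}[v^+]=0$, so $v^+\in\gamma^+$. By (11) and the upper bound in (8),

$$
\mathcal I[v^{k+1}]+L\mathcal D_{\gamma^{k+1}}[v]\le Q_{\gamma^k}[v]+L\mathcal D_{\gamma^k}[v]\qquad\forall\,v\in\mathcal U. \tag{24}
$$

For $v\in\gamma^k$, the right-hand side is $\mathcal I[v]$, which proves monotonicity. Summing (24) over $k<N$ and using $0\le\mathcal D\le\Lambda^2/4$ proves (12).

If $\mu\ge0$, then $Q_{\gamma^k}\le\mathcal I$, and (12) gives the first bound in (13). For a minimizer $u^*$, (24) and (8) give

$$
\mathcal I[v^{k+1}]-\mathcal I^*+L\mathcal D_{\gamma^{k+1}}[u^*]\le(L-\mu)\,\mathcal D_{\gamma^k}[u^*].
$$

The cost error and $\mathcal D$ are both nonnegative, so iteration gives the second bound. ∎

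### G. Proof of Theorem 3

*The finite update.* The secants in step 3 have slopes $ih\in(0,\Lambda)$. At each node $\xi_i$, all of them lie on or below the parabola, and at least one meets it. The argument of Appendix E therefore gives

$$
\langle P(\cdot,\xi_i)\rangle=C+\tfrac12\xi_i^2,\qquad1\le i\le K.
$$

Together with convexity, this shows that step 4 produces a $K$-chain $\mathbf u^+$. Moreover,

$$
\begin{aligned}
V^{\mathbf u^+}(\cdot,y)&=\xi_1(y-a)+h\sum_{i=1}^{K-1}(y-u^+_i)_+\\
&=P(\cdot,\xi_1)+\max_{1\le i\le K}\big\{\xi_i(y-a)-P(\cdot,\xi_i)\big\}\le P(\cdot,\xi_1)+\psi(\cdot,y).
\end{aligned}
$$

Write $h_k=\Lambda/K_k$. At step $k$ we have $\xi_1=h_{k+1}/2\le h_k/2$, so integration and (23) yield

$$
\Psi[v^{k+1}]+\mathcal D_{\mathbf u^{k+1}}[v]\le\Psi[v]+h_k^2/8. \tag{25}
$$

*The quadrature error.* Use the notation of Appendix C, and put $\eta_i\doteq\bar g_i-\tilde g_i$. The function $\tau\mapsto\sigma^{u_{i-1}+\tau\Delta_i}(\omega)$ is $Lh$-Lipschitz, so $|\eta_i|\le Lh/4$. By (5) and (14), $\bar g_i-g_i=\eta_i-\langle\eta_i\Delta_i\rangle/h$. Hence

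$$
\langle(\bar g_i-g_i)\delta_i\rangle=\Big\langle\eta_i\Big(\big(1-\tfrac{s_i}h\big)\delta_i-\tfrac{s_i}h(\Delta_i-\delta_i)\Big)\Big\rangle.
$$

Its modulus is at most $Lh\,n_i/2$, where $n_i\doteq s_i(h-s_i)/h$. Since $n_i\le\min\{s_i,h-s_i\}$, identity (18) gives $\mathcal D_{\mathbf u}[v]\ge\frac12(\sum_in_i)^2$. Writing $\mathcal D=\mathcal D_{\mathbf u}[v]$, we deduce from (19) that

$$
\mu\mathcal D-Lh\sqrt{\mathcal D/2}\le\mathcal I[v]-Q_{\mathbf u}[v]\le L\mathcal D+Lh\sqrt{\mathcal D/2}\le2L\mathcal D+Lh^2/8. \tag{26}
$$

*The recursion.* Fix a minimizer $u^*$, and put $E_k\doteq\mathcal I[v^k]-\mathcal I^*$ and $d_k\doteq\mathcal D_{\mathbf u^k}[u^*]$. At step $k$,

$$
2L\Psi=Q_{\mathbf u^k}+2L\mathcal D_{\mathbf u^k}-\mathcal E[a].
$$

Apply (25) with $v=u^*$, the upper bound in (26) at $v^{k+1}$, and the lower bound at $u^*$. This gives

$$
E_{k+1}+2Ld_{k+1}\le(2L-\mu)d_k+Lh_k\sqrt{d_k/2}+\tfrac38Lh_k^2. \tag{27}
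$$

The controls $a$ and $b$ are simulated only once, so the algorithm uses $2+\sum_{k<N}K_k$ simulations.

1) Put $\kappa\doteq L/\mu\ge1$ and $q\doteq(1-\frac1{4\kappa})^{-1/4}$. Take $K_k=\lceil q^{k+1}\rceil$, and let $N$ be the least integer with $q^{2N}\ge2\kappa R$. Since $Lh\sqrt{d/2}\le\frac\mu2d+\frac\kappa4Lh^2$, inequality (27) gives

$$
E_{k+1}+2Ld_{k+1}\le2Lq^{-4}d_k+\tfrac58\kappa L\Lambda^2q^{-2(k+1)}.
$$

Multiply by $q^{4(k+1)}$ and sum:

$$
\Big(\sum_{k=1}^Nq^{4k}\Big)\min_{1\le k\le N}E_k\le L\Lambda^2\Big(\frac12+\frac58\kappa\sum_{k=1}^Nq^{2k}\Big).
$$

The two sums satisfy

$$
\frac{\sum q^{2k}}{\sum q^{4k}}=\frac{q^2+1}{q^2(q^{2N}+1)}\le2q^{-2N}.
$$

Therefore $\min E_k\le2\kappa L\Lambda^2q^{-2N}\le\varepsilon$.

Finally, $1-q^{-1}\ge1/(16\kappa)$, $q\le(4/3)^{1/4}$ and $q^N\le q\sqrt{2\kappa R}$. The number of simulations is thus at most

$$
2+2\sum_{k=1}^Nq^k\le2+32\kappa q^N\le50\,\kappa^{3/2}R^{1/2}.
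$$

2) Take $K_k=N=\lceil R\rceil\ge3$. Average (27) over $k<N$, using $d_k\le\Lambda^2/4$:

$$
\min E_k\le\frac{|\mu|\Lambda^2}4+L\Lambda^2\Big(\frac1{2N}+\frac1{\sqrt8\,N}+\frac3{8N^2}\Big)\le\frac{|\mu|\Lambda^2}4+\varepsilon.
$$

The number of simulations is $N^2+2\le2R^2$.

3) Take $N=\lceil R\rceil$ and $K_k=K=\lceil\sqrt{3R/2}\,\rceil$. Now $|\eta_i|\le Lh/2$, so the last bound in (26) becomes $2L\mathcal D+Lh^2/2$. Conditionally on the previous steps, $\eta_i$ has mean zero, so $g_i$ has mean $\bar g_i$. By (19), $\mathbb E\,Q_{\mathbf u^k}[u^*]\le\mathcal I^*$. Inequality (25) then gives

$$
\mathbb E\,(E_{k+1}+2Ld_{k+1})\le2L\,\mathbb E\,d_k+\tfrac34Lh^2.
$$

Averaging, we obtain $\mathbb E\min E_k\le L\Lambda^2\big(\frac1{2N}+\frac3{4K^2}\big)\le\varepsilon$. At most $2+2NK$ simulations are used. ∎

### H. Proof of Proposition 3

Let $0\le\mu<L$. Take $\alpha=(L+\mu)/2$, $\dot x=u$ and $x_0=0$, so that $\sigma^u\equiv\ell'(\langle u\rangle)$. Run the method with $\ell_0(x)=-\alpha x^2/2$. Its queries and its output have at most $n+1$ terminal states. These miss an open interval in $[0,1]$ of length $w=1/(n+2)$.

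Let $\phi\in C^1(\mathbb R)$ vanish outside this interval, with $\phi''=(L-\mu)/2$ on its two outer quarters and $\phi''=-(L-\mu)/2$ on its middle half. Then $\max\phi=(L-\mu)w^2/32$. The cost $\ell=\ell_0-\phi$ satisfies $\mu\le-\ell''\le L$ a.e., so (4) and $(\mathbf M_\mu)$ hold.

On this problem the method receives the same answers and returns the same control. Its cost is nonnegative by Jensen's inequality, whereas a constant control attains $-\max\phi$.

Now let $\mu<0$ and $\alpha=0$. Run the method on a problem with $\ell\equiv0$. The Rademacher functions tend weakly to zero, so one of them, $g$, satisfies $\langle gu\rangle<1/4$ for all queries $u$ and for the output. Consider

$$
\dot x=g(t)u,\qquad x_0=0,\qquad\ell(x)=-\tfrac{|\mu|}2\big(x-\tfrac14\big)_+^2.
$$

Here $|\sigma^u-\sigma^v|\le|\mu|\,\|u-v\|_1$, which implies (4) and $(\mathbf M_\mu)$. All answers are again zero, and the output has cost zero. The control $\mathbf 1_{\{g=1\}}$ has cost $-|\mu|/32$. ∎
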